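\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathrm e}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[A time change theorem for forward-backward algorithms]{A time change theorem for inertial multi-step forward-backward algorithms and its application to image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many variants of the forward-backward algorithm add an inertial term and evaluate the forward-backward operator several times per iteration. We determine the effect of these modifications. To each stable algorithm of this kind we attach a speed $\mu$ and a relaxation number $r$. After a rescaling of the iteration counter, two algorithms with the same $r$ generate the same sequence, up to a constant multiple of the initial residual. This holds for all time, in every Hilbert space, and without differentiability. If the relaxation numbers differ, the worst-case distance has exact order $\sqrt n$. We also find the exact asymptotic worst-case residual of these algorithms and of the extragradient method. For convex minimization we show that three known inertial algorithms, with any constant inertia in $[0,1)$, are time changes of the plain proximal gradient method. We compare the predicted time change with published image restoration data.
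\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space and let $M$ be a bounded, self-adjoint, strongly positive operator on $H$. We consider the inclusion
\begin{equation}\label{P}
0\in Ax+Bx,
\end{equation}
where $A$ is maximal monotone and $B$ is $M$-cocoercive, that is, $\|Bx-By\|_{M^{-1}}^2\le\ip{Bx-By}{x-y}$. For $\lambda\in(0,1]$ its solutions are the fixed points of
\begin{equation}\label{T}
T=(I+\lambda M^{-1}A)^{-1}(I-\lambda M^{-1}B).
\end{equation}
Put $R=I-T$ and $T_r=I-rR$. The forward-backward algorithm \cite{LM} iterates $T$, and its relaxed form iterates $T_r$.

Lorenz and Pock \cite{LP} apply $T$ at the extrapolated point $y_n=x_n+\theta_n(x_n-x_{n-1})$. Dixit et al.\ \cite{D} combined this with the normal $S$-iteration of Sahu \cite{S} and took $x_{n+1}=TT_{\alpha_n}y_n$. Alt\i parmak and Karahan \cite{AK} added a third evaluation and a viscosity term:
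\begin{equation}\label{AK}
z_n=TT_{\alpha_n}y_n,\qquad x_{n+1}=\beta_nf(z_n)+(1-\beta_n)Tz_n .
\end{equation}
With constant parameters and $\beta_n=0$, the three algorithms read
\begin{equation}\label{alg}
x_{-1}=x_0,\qquad y_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=Sy_n,
\end{equation}
where $S$ is $T$, $TT_\alpha$ and $T^2T_\alpha$, respectively. Other choices of $S$ give the iterations of Mann, Ishikawa, Noor and their many successors. Such algorithms are proposed in order to gain speed, and one would like to know whether they do. The tables of \cite{AK} contain a hint. On both test images, 10 and 100 iterations of \eqref{AK} match 25 and 250 iterations of the Lorenz--Pock algorithm to within $0.08$ dB. This suggests that the algorithms travel along one path with different clocks.

The classical comparison theorems lose control as $n$ grows. The nonlinear Chernoff inequality \cite{MO} bounds the distance from $T^nx_0$ to the flow of $-R$ by $\sqrt n\|Rx_0\|$. For two proximal point sequences with steps $\mu_j$ and $\tilde\mu_j$, Kobayashi \cite{K} obtained
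\begin{equation}\label{Kob}
\|x_n-\tilde x_k\|^2\le\Big[\Big(\sum_{j<n}\mu_j-\sum_{j<k}\tilde\mu_j\Big)^2+\sum_{j<n}\mu_j^2+\sum_{j<k}\tilde\mu_j^2\Big]\|Rx_0\|^2 .
\end{equation}
Rulla \cite{R} and Nochetto, Savar\'e and Verdi \cite{NSV} removed this loss for the implicit Euler method when the operator is a subdifferential or is angle-bounded. Second order descriptions of algorithms by modified equations \cite{KS,Lu}, and of the extragradient method as an approximate proximal point method \cite{MOP}, rest on Taylor expansions of a smooth operator. The comparison of inertial methods in \cite{LFP} is local and assumes partial smoothness. Exact worst-case residuals are known for the proximal point algorithm \cite{GY} and for a range of Mann iterations \cite{L}, and $O(n^{-1/2})$ bounds are known for extragradient type methods \cite{GLG,GTG}.

In this paper we attach a speed $\mu$ and a relaxation number $r$ to every algorithm in a large class. We prove that two stable algorithms are time changes of each other if and only if their relaxation numbers agree. For instance, if \eqref{alg} is stable and $r>0$, then
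\begin{equation}\label{main}
\sup_{n\ge0}\big\|x_n-T_r^{\lfloor\mu n/r\rfloor}x_0\big\|_M\le C\|x_0-Tx_0\|_M ,
\end{equation}
where $C$ does not depend on $H$, $A$, $B$, $M$ or $x_0$. In the setting of \eqref{Kob}, with steps in a compact subset of $(0,\infty)$, our estimate replaces the sum of the last two terms by their largest difference along the way, up to constants. We also compute the asymptotic worst-case residual exactly. For convex minimization we prove that $r$ plays no role, and we cover all $\theta\in[0,1)$ for the three algorithms above.

Section 2 introduces the class of algorithms. Section 3 contains the time change theorem, the worst-case formula and the verification of stability. Section 4 treats convex minimization, and Section 5 returns to image restoration.

\section{Preliminaries}

For $R:H\to H$ we write $m(x,y)=\ip{Rx-Ry}{x-y}$. Fix $\kappa\ge0$ and $L>0$. Let $\mathcal C$ be the class of all $L$-Lipschitz operators on real Hilbert spaces that satisfy
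\begin{equation}\label{class}
2m(x,y)\ge\kappa\|Rx-Ry\|^2 .
\end{equation}
The case $\kappa=0$ is monotonicity, and $\kappa=1$ says that $I-R$ is nonexpansive. If $\kappa>0$ one may take $L=2/\kappa$.

In problem \eqref{P} we always use the inner product $\ip{x}{My}$. This reduces everything to the case $M=I$. The following fact is known \cite{OY}.

\begin{lemma}\label{FB}
For $T$ in \eqref{T}, the operator $R=I-T$ satisfies \eqref{class} with $\kappa=2-\lambda/2$.
\end{lemma}

\begin{proof}
Let $g=Rx-Ry$ and $d=\lambda(Bx-By)$. Since $Rx-\lambda Bx\in\lambda ATx$, we have $\ip{g-d}{x-y-g}\ge0$. Hence $m(x,y)\ge\|d\|^2/\lambda-\ip dg+\|g\|^2\ge(1-\lambda/4)\|g\|^2$.
\end{proof}

\begin{definition}
A \emph{scheme} with $s$ stages is a recursion
\begin{equation}\label{scheme}
z_n^i=u_n-\sum_{k\ge0}\sum_{j=1}^sa_n^{ij}(k)\,g_{n-k}^j,\qquad g_n^i=Rz_n^i,\qquad u_{n+1}=u_n-\sum_{i=1}^sb_n^ig_n^i\qquad(n\ge0),
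\end{equation}
with $u_0=x_0$ and $g_n^i=0$ for $n<0$. We require $|a_n^{ij}(k)|\le C_0q^k$, $0\le b_n^i\le C_0$ and $\sum_ib_n^i\ge1/C_0$ for some $C_0>0$ and $q\in(0,1)$. A solution of \eqref{scheme} is a \emph{run}. We put
\[
\mu_n=\sum_ib_n^i,\qquad t_n=\sum_{k<n}\mu_k,\qquad c_n^i=\sum_{k,j}a_n^{ij}(k),\qquad r_n=\mu_n-\frac2{\mu_n}\sum_ib_n^ic_n^i,
\]
and $r(t)=r_n$ on $I_n=[t_n,t_{n+1})$. The scheme is \emph{stationary} if its coefficients do not depend on $n$. Then $\mu$ is its \emph{speed} and $r$ its \emph{relaxation number}.
\end{definition}

The iteration of $T_r$ has speed $r$ and relaxation number $r$. For a run we write
\[
\rho=\|Rx_0\|,\qquad |g_n|=\max_i\|g_n^i\|,\qquad \omega_n=\diam\{g_{n-1}^i,g_n^i:1\le i\le s\},
\]
\[
G_n=\sum_{k=0}^nq^{n-k}|g_k|^2,\qquad W_n=\sum_{k=0}^nq^{n-k}\omega_k^2 .
\]
Positive constants $C,c$, and the constants in $O(\cdot)$, depend only on the schemes, on $\kappa,L$, and on parameters shown as subscripts.

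\begin{definition}
A scheme is \emph{stable} on $\mathcal C$ if $\sup_nr_n<\kappa$ and every run with $R\in\mathcal C$ satisfies
\begin{equation}\label{stable}
|g_0|\le C\rho,\qquad \sum_{k\ge n}\omega_k^2\le CG_n\quad(n\ge0).
\end{equation}
\end{definition}

Explicit sufficient conditions are given in Propositions \ref{stab1} and \ref{stab2}.

\begin{example}\label{ex}
Let $0\le\theta<1$ and let $S$ be given by
\begin{equation}\label{S}
z^i=y-\sum_{j<i}l_{ij}Rz^j\quad(1\le i\le s),\qquad Sy=y-\sum_jw_jRz^j,\qquad w_j>0 .
\end{equation}
Put $\mu_S=\sum_jw_j$. In \eqref{alg} let $v_n=x_n-x_{n-1}$ and $u_n=x_n+\frac\theta{1-\theta}v_n$. Then
\[
v_{n+1}=\theta v_n-\sum_jw_jg_n^j,\qquad u_{n+1}=u_n-\frac1{1-\theta}\sum_jw_jg_n^j,\qquad y_n=u_n-\frac{\theta^2}{1-\theta}v_n .
\]
So \eqref{alg} is a stationary scheme, with any $q\in(\theta,1)$ and $c^i=\sum_jl_{ij}-\mu_S\theta^2/(1-\theta)^2$. This gives
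\begin{equation}\label{mur}
\mu=\frac{\mu_S}{1-\theta},\qquad r=\mu_S-\frac2{\mu_S}\sum_{j<i}w_il_{ij}+\Theta\mu_S,\qquad\text{where }\Theta=\frac{\theta(1+\theta)}{(1-\theta)^2}.
\end{equation}

We say that $S$ is of \emph{Mann type} if each of $z^1,\dots,z^s$ and $z^{s+1}=Sy$ is a convex combination $z^i=p_{i0}y+\sum_{j<i}p_{ij}Tz^j$, where $T=I-R$. Consider the Markov chain that starts at $s+1$, moves with the probabilities $p_{ij}$ and stops at $0$. Let $\mathcal P\subset\{1,\dots,s\}$ be the set of stages it visits, and let $K=|\mathcal P|$. By induction, $l_{ij}$ is the probability of reaching $j$ from $i$. Hence $w_j=\mathbb P(j\in\mathcal P)$ and $w_il_{ij}=\mathbb P(i,j\in\mathcal P)$, and so
\begin{equation}\label{mann}
\mu=\frac{\mathbb EK}{1-\theta},\qquad r=1-\frac{\Var K}{\mathbb EK}+\Theta\,\mathbb EK .
\end{equation}
The law of $K$ can be read from the identity $S=\mathbb E\,T^K$, which holds for linear $T$. For $S=T^{s-1}T_\alpha$ we get $\mathbb EK=s-1+\alpha$ and $\Var K=\alpha(1-\alpha)$.
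\end{example}

All our lower bounds come from the next lemma.

\begin{lemma}\label{lin}
Run a stationary scheme on $H=\mathbb C$ with $Rx=hx$ and $x_0=1$. If $h\to0$ and $\operatorname{Re}(1/h)\to\kappa/2$, then $|u_n|^2$ and $|z_n^i|^2$ both equal
\[
\exp\big(-\mu(\kappa-r)n|h|^2\big)+o(1),
\]
uniformly for $n|h|^2$ in a bounded set.
\end{lemma}

\begin{proof}
Let $a(w)$ be the matrix with entries $\sum_ka^{ij}(k)w^k$, and let $Z(w)=(I+ha(w))^{-1}\mathbf 1$. The generating function of $u_n$ is $\hat u(w)=(1-w+hw\,b^TZ(w))^{-1}$, and that of $z_n$ is $Z\hat u$. For small $h$, Rouch\'e's theorem shows that $\hat u$ has one simple pole $w_h=1+O(h)$ in $|w|\le q^{-1/2}$. It satisfies
\[
w_h^{-1}=1-\mu h+h^2b^Tc+O(h^3)=\exp\big(-\mu h-\tfrac12\mu rh^2+O(h^3)\big).
\]
On the boundary circle $\hat u=(1-w)^{-1}+O(h)$. By the residue theorem, $u_n$ and $z_n^i$ equal $(1+O(h))w_h^{-n}+O(h)$. Finally, $2\operatorname{Re}h=(\kappa+o(1))|h|^2$ and $\operatorname{Re}h^2=-(1+o(1))|h|^2$.
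\end{proof}

When $\operatorname{Re}(1/h)=\kappa/2$ and $|h|\le L$, this operator belongs to $\mathcal C$.

\section{Main Results}

The residual may turn through an arbitrarily large angle, so $\sum_n\omega_n$ is not bounded by a multiple of $\rho$. Our key observation is that its squared length nevertheless has bounded variation. Let $o_n$ be the difference between the largest and the smallest of the numbers $\|g_{n-1}^i\|^2,\|g_n^i\|^2$, $1\le i\le s$.

\begin{lemma}\label{BV}
Every run of a scheme on a monotone operator has the following properties.
\begin{enumerate}
\item[(i)] If $0\le n\le n'\le n+\ell$ and $\tau=t_{n'}+c_{n'}^j-t_n-c_n^i$, then $g_{n'}^j-g_n^i=O_\ell(W_{n'}^{1/2})$ and
\[
z_{n'}^j-z_n^i=-\tau g_n^i+O_\ell(W_{n'}^{1/2}),\qquad m(z_n^i,z_{n'}^j)=\frac\tau2\big(\|g_n^i\|^2-\|g_{n'}^j\|^2\big)+O_\ell(W_{n'}).
\]
\item[(ii)] For all $n\ge0$,
\[
\sup_{k\ge n}|g_k|^2+\sum_{k\ge n}(W_k+o_k)\le C\Big(G_n+\sum_{k\ge n}\omega_k^2\Big).
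\]
For $n=0$ the term $G_0\le\omega_0^2$ may be omitted.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|g_{n-k}^j-g_n^i\|\le\omega_{n-k}+\dots+\omega_n$. By the decay of the coefficients and the Cauchy--Schwarz inequality,
\begin{equation}\label{zu}
z_n^i=u_n-c_n^ig_n^i+O(W_n^{1/2}).
\end{equation}
Also $\omega_k^2\le W_k\le q^{-\ell}W_{n'}$ for $n\le k\le n'$. This gives the first two formulas in (i). Their inner product gives the third.

For (ii), denote the last bracket by $X$. Since $W_n\le CG_n$, we have $\sum_{k\ge n}W_k\le CX$. Fix $\ell\ge1$ so that $\tau\ge1$ whenever $n'-n\ge\ell$. As $m\ge0$, part (i) yields
\[
\|g_{k'}^j\|^2\le\|g_k^i\|^2+CW_{k'}\qquad\text{for }k\ge0,\ k'-k\in\{\ell,\ell+1\}\text{ and all }i,j .
\]
Therefore, for $k\ge\ell+1$,
\[
o_k\le\|g_{k-\ell-1}^1\|^2-\|g_{k+\ell}^1\|^2+CW_{k+\ell}.
\]
The sum over $k\ge n+\ell+1$ telescopes. The terms that survive, and the numbers $o_n,\dots,o_{n+\ell}$, are each at most $(|g_n|+\omega_n+\dots+\omega_{n+2\ell})^2\le CX$. So $\sum_{k\ge n}o_k\le CX$, and this also bounds the supremum.
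\end{proof}

Recall that $R$ is \emph{$3$-cyclically monotone} if $\ip{Ry}{y-w}+\ip{Rw}{w-z}+\ip{Rz}{z-y}\ge0$ for all $y,w,z$. Equivalently,
\begin{equation}\label{three}
\ip{Ry-Rz}{w-z}\le m(z,y)+m(z,w).
\end{equation}

\begin{theorem}\label{thm1}
Run two schemes on the same $R\in\mathcal C$ from the same $x_0$, and mark the second by a tilde.
\begin{enumerate}
\item[(i)] If both schemes are stable, then for all $n,k\ge0$,
\[
\|u_n-\tilde u_k\|\le C\big(1+|t_n-\tilde t_k|+\sqrt{\Delta_n}\big)\|Rx_0\|,\qquad \Delta_n=\max_{t\le t_n}\Big|\int_0^t(r-\tilde r)\Big| .
\]
\item[(ii)] If $R$ is $3$-cyclically monotone, then, without any stability assumption,
\[
\|u_n-\tilde u_k\|\le C\big(1+|t_n-\tilde t_k|\big)\sqrt\Sigma,\qquad \Sigma=\sum_{j\ge0}(\omega_j^2+\tilde\omega_j^2).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\Sigma<\infty$. In case (i), $\Sigma\le C\rho^2$ by \eqref{stable}.

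\textbf{Step 1: A common time variable.} Divide $I_n$ into consecutive intervals of lengths $b_n^1,\dots,b_n^s$. On the $i$th of them put
\[
z(t)=z_n^i,\qquad g(t)=g_n^i,\qquad \phi(t)=t-t_n-c_n^i .
\]
Let $U(t)=x_0-\int_0^tg$, so that $U(t_n)=u_n$. The function $\phi$ is bounded. By \eqref{zu} and the definition of $r_n$,
\begin{equation}\label{rep}
z=U+\phi g+\epsilon,\qquad \|\epsilon\|^2\le CW_n\ \text{ on }I_n,\qquad \int_{I_n}(2\phi-r)=0 .
\end{equation}
Put $e=U-\tilde U$, $\delta=g-\tilde g$ and $m=\ip\delta{z-\tilde z}$. Since $e'=-\delta$, we have almost everywhere
\begin{align}
(\|e\|^2)'&=-2m+2\phi\ip\delta g-2\tilde\phi\ip\delta{\tilde g}+2\ip\delta{\epsilon-\tilde\epsilon}\label{en1}\\
&=-2m+(\phi+\tilde\phi)\|\delta\|^2+(\phi-\tilde\phi)\big(\|g\|^2-\|\tilde g\|^2\big)+2\ip\delta{\epsilon-\tilde\epsilon}.\label{en2}
\end{align}
By Lemma \ref{BV}(ii), the supremum and the total variation of $\|g\|^2$, and the integral of $\|\epsilon\|^2$, are at most $C\Sigma$. The same holds for the second run. In particular $\|u_n-\tilde u_k\|\le\|e(t_n)\|+C|t_n-\tilde t_k|\sqrt\Sigma$, so it remains to estimate $e(t_n)$.

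\textbf{Step 2: Proof of (i).} On $I_n$ we have $0\le\|\delta\|^2-\min_{I_n}\|\delta\|^2\le2\|\delta\|\diam\delta(I_n)$. Hence \eqref{rep} gives, for every $\eta>0$,
\begin{equation}\label{avg}
\Big|\int_{I_n}(2\phi-r)\|\delta\|^2\Big|\le\eta\int_{I_n}\|\delta\|^2+C_\eta\big(\diam\delta(I_n)\big)^2 .
\end{equation}
Each interval of one grid meets a bounded number of intervals of the other. So the squared diameters have sum at most $C\Sigma$. Use \eqref{avg} on both grids, noting that an incomplete last interval contributes at most $C\Sigma$. We find that the first, second and fourth terms of \eqref{en2} together have integral at most
\[
\int_0^{t_n}\Big(-\kappa+\frac{r+\tilde r}2+2\eta\Big)\|\delta\|^2+C_\eta\Sigma .
\]
By stability, the integrand is nonpositive for a small fixed $\eta$.

In the third term, the primitive of $\phi-\tilde\phi$ is bounded on $[0,t_n]$ by $C+\Delta_n/2$. The other factor has supremum and total variation at most $C\Sigma$. Integration by parts gives $\|e(t_n)\|^2\le C(1+\Delta_n)\Sigma$, as required.

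\textbf{Step 3: Proof of (ii).} Let $P=|\ip\delta g|+|\ip\delta{\tilde g}|$, so that $\|\delta\|^2\le P$. From \eqref{en1},
\begin{equation}\label{en3}
\|e(t)\|^2\le\int_0^t(-2m+C_1P)+C\Sigma
\end{equation}
for some constant $C_1$. Choose $\ell$ so that, for both schemes, the number $\tau$ in Lemma \ref{BV} is at least $C_1+2$ when $n'-n=\ell$. For $t\in I_n$ with $n\ge\ell$, apply \eqref{three} with $z=z(t)$, $y=\tilde z(t)$ and $w=z_{n\pm\ell}^1$. By Lemma \ref{BV}(i), $w-z=\mp\tau_\pm g(t)+O(W_{n+\ell}^{1/2})$ with $\tau_\pm\ge C_1+2$. The same lemma bounds $m(z,w)$. The two choices of sign give
\[
(C_1+2)|\ip\delta g|\le m+\|\delta\|^2+C\sum_{|k-n|\le\ell}(W_k+o_k).
\]
For $n<\ell$ the left side is at most $C\Sigma$. Integrate, add the corresponding inequality for $\tilde g$, and use $\|\delta\|^2\le P$. We obtain $C_1\int_0^tP\le2\int_0^tm+C\Sigma$. Now \eqref{en3} gives $\|e(t)\|^2\le C\Sigma$.
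\end{proof}

Part (ii) uses $3$-cyclic monotonicity in the spirit of \cite{NSV}. Part (i) needs no such structure, and it leads to a classification.

\begin{corollary}\label{classif}
For two stable stationary schemes, the following are equivalent:
\begin{enumerate}
\item[(i)] $r=\tilde r$;
\item[(ii)] there are integers $k_n\ge0$ and a constant $C$ such that $\|u_n-\tilde u_{k_n}\|\le C\|Rx_0\|$ for all $n$, $x_0$ and $R\in\mathcal C$.
\end{enumerate}
In that case one can take $k_n=\lfloor\mu n/\tilde\mu\rfloor$. If $r\ne\tilde r$, then for this $k_n$ the supremum of $\|u_n-\tilde u_{k_n}\|/\|Rx_0\|$ has exact order $\sqrt n$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem \ref{thm1}, since $\Delta_n=|r-\tilde r|\mu n$. If (ii) holds, a constant operator $R$ shows that $\mu n-\tilde\mu k_n$ is bounded. For any such $k_n$, use Lemma \ref{lin} with $\|Rx_0\|^2=|h|^2=1/(\mu n)$. Then $|u_n|^2\to\E^{r-\kappa}$ and $|\tilde u_{k_n}|^2\to\E^{\tilde r-\kappa}$. If $r\ne\tilde r$, the ratio is therefore at least $c\sqrt n$ for large $n$.
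\end{proof}

The same two numbers determine the worst case.

\begin{theorem}\label{thm2}
Let a stationary scheme be stable on $\mathcal C$, and suppose that $\|u_n-p\|\le\|x_0-p\|$ in every run and for every zero $p$ of $R$. Then
\begin{equation}\label{wc}
\lim_{n\to\infty}\ n\,\sup\ \min_{k\le n}\|Rz_k^1\|^2=\frac1{\E\,\mu(\kappa-r)} ,
\end{equation}
where the supremum is over all $R\in\mathcal C$ and all $x_0$ within distance $1$ of a zero of $R$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{lin} with $|h|^2=1/(\mu(\kappa-r)n)$. For the upper bound, let $Rp=0$ and $\|x_0-p\|\le1$. Fix $0<\eta<\min\{1/2,\kappa-r\}$.

\textbf{Step 1: A priori estimates.} We compare the run either with the constant run at $p$ or with its own shift by $J$ iterations. In both cases \eqref{rep} holds with $\tilde\phi=\phi$. So \eqref{en2} and \eqref{avg} give
\begin{equation}\label{one}
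\|e(t_{n+1})\|^2\le\|e(t_n)\|^2-(\kappa-r-\eta)\int_{I_n}\|\delta\|^2+C_\eta(W_n+\tilde W_n),
\end{equation}
where $\tilde W_n$ is $0$ or $W_{n+J}$. Sum \eqref{one} in the first case, with one fixed value of $\eta$. Since $\rho\le L$, we get $\int_0^\infty\|g\|^2\le C$. Hence $\sum|g_n|^2\le C$ and $\sum G_n\le C$. Lemma \ref{BV}(ii) and \eqref{stable}, summed over $n$, now give
\begin{equation}\label{apr}
\sum_n(n+1)W_n\le C,\qquad |g_n|^2\le\frac C{n+1}.
\end{equation}

\textbf{Step 2: Sampling every $J$ iterations.} Put
\[
X_j=u_{jJ}-p,\quad P_j=\|X_j\|^2\le1,\quad V_j=\|X_j-X_{j+1}\|^2,\quad Y_j=X_j-2X_{j+1}+X_{j+2},\quad \gamma=\frac{\kappa-r-\eta}{J\mu}.
\]
Sum \eqref{one} over $jJ\le n<(j+1)J$ in the two cases and apply the Cauchy--Schwarz inequality to the integral. For $j\ge1$ we obtain
\begin{equation}\label{coarse}
P_{j+1}\le P_j-\gamma V_j+\varepsilon_j,\qquad V_{j+1}\le V_j-\gamma\|Y_j\|^2+\varepsilon_j,
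\end{equation}
where $\varepsilon_j=C_\eta\sum_{jJ\le n<(j+2)J}W_n$. By \eqref{apr}, $\sum_jj\varepsilon_j\le C_\eta/J$. Also $\sum_jV_j\le C_J$ and $V_j\le C_J/j$.

\textbf{Step 3: A Lyapunov function.} This step is an asymptotic version, with errors, of the estimate of Gu and Yang \cite{GY}. Fix $N$. Expanding $\|\gamma NY_j+X_{j+1}\|^2\ge0$ gives
\[
\gamma^2N\|Y_j\|^2\ge\gamma(V_j+V_{j+1})-\gamma(P_j-2P_{j+1}+P_{j+2})-P_{j+1}/N .
\]
Let $\psi_j=(1-j/N)\E^{j/N}$, $\chi_j=(j/N)\E^{j/N}$ and $\Phi_j=\psi_jP_j+\gamma N\chi_jV_j$. For $1\le j<N$ we have
\[
\psi_{j+1}-\psi_j=-\chi_j/N+O(N^{-2}),\qquad N(\chi_{j+1}-\chi_j)=\psi_{j+1}+\chi_{j+1}+\chi_j+O(N^{-1}).
\]
Together with \eqref{coarse}, these relations yield
\begin{align*}
\Phi_{j+1}-\Phi_j\le{}&\frac{\chi_{j+1}P_{j+1}-\chi_jP_j}N+\gamma(\chi_jV_j-\chi_{j+1}V_{j+1})+\gamma\chi_{j+1}(P_j-2P_{j+1}+P_{j+2})\\
&+C\big(j\varepsilon_j+N^{-2}+V_j/N\big).
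\end{align*}
Sum over $j$. The first two terms telescope. After two summations by parts, the third gives $\gamma\E(P_{N+1}-P_N)+O(1/N)$, and $|P_{N+1}-P_N|\le2\sqrt{V_N}$. Since $\Phi_1\le1+4\E\gamma$, we conclude that
\begin{equation}\label{VN}
\E\gamma NV_N=\Phi_N\le1+C_\eta/J+C_{\eta,J}N^{-1/2}.
\end{equation}

\textbf{Step 4: Return to the residual.} Let $n$ be large. By \eqref{apr}, $\sum_{k\ge n/2}\omega_k^2\le C/n$. So there is $N$ with $(1-\eta)n\le NJ\le n$ and $\sum_{NJ\le k<(N+1)J}\omega_k^2\le C_{\eta,J}/n^2$. The mean of $g$ over this block has norm $\sqrt{V_N}/(J\mu)$. Hence
\[
|g_{NJ}|\le\frac{\sqrt{V_N}}{J\mu}+\frac{C_{\eta,J}}n .
\]
By \eqref{VN}, the upper limit in \eqref{wc} is at most
\[
\frac{1+C_\eta/J}{\E\mu(\kappa-r-\eta)(1-\eta)}.
\]
Let $J\to\infty$ and then $\eta\to0$.
\end{proof}

We now verify the hypotheses for concrete algorithms. For $S$ as in \eqref{S}, put
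\[
Q(\xi)=\kappa\sum_jw_j\xi_j^2+2\sum_{j<i}w_il_{ij}\xi_i\xi_j-\Big(\sum_jw_j\xi_j\Big)^2,\qquad\xi\in\mathbb R^s .
\]
For $\kappa=0$ this is the algebraic stability form of Runge--Kutta theory \cite{BB}. We extend $Q$ to $H^s$ by using inner products.

\begin{proposition}\label{stab1}
Suppose that $Q(\xi)>\Theta(\sum_jw_j\xi_j)^2$ for all $\xi\ne0$. Then \eqref{alg} is stable, and $\|u_n-p\|\le\|x_0-p\|$ for every zero $p$. If $S$ is of Mann type, the hypothesis holds whenever
\begin{equation}\label{cond}
\theta(1+\theta)\,\mathbb EK<(\kappa-1)(1-\theta)^2 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{mur}, $\mu_S(\kappa-r)=Q(\mathbf 1)-\Theta\mu_S^2>0$. Lipschitz continuity gives $|g_0|\le C\rho$. Choose $\gamma>\Theta$ and $c>0$ with $Q(\xi)\ge\gamma\|\sum w_j\xi_j\|^2+c|\xi|^2$.

\textbf{Step 1: Consecutive iterations.} Let $y,y'$ have stage residuals $g^j,g'^j$. Apply \eqref{class} at each stage and add with the weights $w_j$. This gives $\|Sy-Sy'\|^2\le\|y-y'\|^2-Q(g-g')$. Now take two sequences obeying the recursion in \eqref{alg}, with arbitrary initial values. Let $d_n$ be their difference and $e_n=d_n-d_{n-1}$. Then
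\[
\|d_{n+1}\|^2\le\|d_n+\theta e_n\|^2-\gamma\|e_{n+1}-\theta e_n\|^2-c|g_n-g_n'|^2 .
\]
Following Alvarez and Attouch \cite{AA}, put $\chi=\theta(1+\theta)+\gamma\theta(1-\theta)$ and
\[
E_n=\|d_n\|^2-\theta\|d_{n-1}\|^2+\chi\|e_n\|^2=(1-\theta)\Big\|d_n+\frac\theta{1-\theta}e_n\Big\|^2+\Big(\chi-\frac\theta{1-\theta}\Big)\|e_n\|^2 .
\]
The last coefficient is nonnegative because $\gamma>\Theta$. Since $\|e_{n+1}-\theta e_n\|^2\ge(1-\theta)(\|e_{n+1}\|^2-\theta\|e_n\|^2)$, we get
\[
E_{n+1}\le E_n-(1-\theta)^2(\gamma-\Theta)\|e_{n+1}\|^2-c|g_n-g_n'|^2 .
\]
With the constant sequence $p$ as second sequence, this gives $\|u_n-p\|\le\|x_0-p\|$. With the sequence $(x_{n+1})$, and the bound $\|v_n\|^2+\|v_{n+1}\|^2\le CG_n$, it gives
\begin{equation}\label{sig}
\sum_{k\ge n}\sigma_k^2\le C_\ell G_n,\qquad\text{where }\sigma_n=\sum_{k=n}^{n+\ell}\big(\|v_{k+1}-v_k\|+|g_{k+1}-g_k|\big).
\end{equation}

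\textbf{Step 2: Stages of one iteration.} Put $\bar g_n=\mu_S^{-1}\sum_jw_jg_n^j$, $\xi_n^j=g_n^j-\bar g_n$ and $\zeta^i=\sum_jl_{ij}\xi_n^j$. The recursion for $v_n$ gives $v_n=-\mu\bar g_n+O(\sigma_n)$. Thus, with $\tau_{ij}=\ell\mu+c^j-c^i$,
\[
z_{n+\ell}^j-z_n^i=-\tau_{ij}\bar g_n-(\zeta^j-\zeta^i)+O_\ell(\sigma_n),\qquad g_{n+\ell}^j-g_n^i=\xi_n^j-\xi_n^i+O(\sigma_n).
\]
By \eqref{class},
\[
\kappa\|\xi_n^j-\xi_n^i\|^2+2\ip{\xi_n^j-\xi_n^i}{\zeta^j-\zeta^i}\le2\tau_{ij}\ip{g_n^i-g_{n+\ell}^j}{\bar g_n}+C_\ell\sigma_n(\sigma_n+|\xi_n|).
\]
With the weights $w_iw_j/\mu_S^2$, the left side has average $2Q(\xi_n)/\mu_S\ge c|\xi_n|^2$. Divide the inequality by $\tau_{ij}=\ell\mu(1+O(1/\ell))$ before averaging. For a large fixed $\ell$ we obtain
\[
c|\xi_n|^2\le\|\bar g_n\|^2-\|\bar g_{n+\ell}\|^2+C\sigma_n^2 .
\]
Summation and \eqref{sig} give $\sum_{k\ge n}|\xi_k|^2\le CG_n$. Since $\omega_{k+1}\le2|\xi_k|+2\sigma_k$ and $\omega_n^2\le CG_n$, this proves \eqref{stable}.

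Finally, for $S$ of Mann type, Example \ref{ex} gives
\[
Q(\xi)=(\kappa-1)\sum_jw_j\xi_j^2+\Var\Big(\sum_{j\in\mathcal P}\xi_j\Big).
\]
As $(\sum w_j\xi_j)^2\le\mathbb EK\sum w_j\xi_j^2$, condition \eqref{cond} suffices.
\end{proof}

The last formula also covers $\kappa=1$, $\theta=0$ for the Mann, Ishikawa and Noor iterations with parameters in $(0,1)$. Indeed, $\mathcal P$ then takes each of the values $\emptyset,\{s\},\{s-1,s\},\dots$ with positive probability, so the variance vanishes only for $\xi=0$.

\begin{proposition}\label{stab2}
The following schemes are stable on $\mathcal C$:
\begin{enumerate}
\item[(i)] $u_{n+1}=u_n-\mu_nRu_n$, with $\mu_n$ in a compact subset of $(0,\kappa)$; here $r_n=\mu_n$;
\item[(ii)] the proximal point method $u_{n+1}=u_n-\mu_nRu_{n+1}$, with $\mu_n$ in a compact subset of $(0,\infty)$; here $r_n=-\mu_n$;
\item[(iii)] the extragradient method $u_{n+1}=u_n-\mu R(u_n-\mu Ru_n)$, with $0<\mu L<1$; here $r=-\mu$;
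\item[(iv)] the optimistic gradient method $g_n=R(u_n-\mu g_{n-1})$, $u_{n+1}=u_n-\mu g_n$, with $0<\mu L<1/2$; here $r=-\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
These are standard residual estimates; compare \cite{GLG,GTG}. Let $F_n=Ru_n$. In (i), condition \eqref{class} gives $(\kappa-\mu_n)\omega_{n+1}^2\le\mu_n(\|F_n\|^2-\|F_{n+1}\|^2)$. In the other cases $u_{n+1}=u_n-\mu_ng$ for a stage residual $g$, and monotonicity gives
\[
\|F_{n+1}\|^2-\|F_n\|^2\le\|F_{n+1}-g\|^2-\|F_n-g\|^2 .
\]
In (ii), $g=F_{n+1}$. In (iii), $\|F_{n+1}-g\|\le\mu L\|F_n-g\|$. In (iv), $\|F_{n+1}-g_n\|\le\mu L\omega_n$, so $\|F_n\|^2+\|F_n-g_{n-1}\|^2$ decreases by at least $(\frac12-2\mu^2L^2)\omega_n^2$. In each case summation gives \eqref{stable}.
\end{proof}

\begin{corollary}\label{cor}
Consider \eqref{alg} for problem \eqref{P}. Let $S$ be of Mann type, let $\mu,r$ be given by \eqref{mann}, and assume \eqref{cond} with $\kappa=2-\lambda/2$.
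\begin{enumerate}
\item[(i)] If $r>0$, then \eqref{main} holds. If $r<0$, it holds with $\lfloor\mu n/|r|\rfloor$ iterations of $(I+|r|R)^{-1}$.
\item[(ii)] Formula \eqref{wc} holds with the supremum restricted to problems \eqref{P}.
\item[(iii)] If $S=T_{\alpha_s}\cdots T_{\alpha_1}$ with $\alpha_j\in(0,1]$, then $0<\mu/r\le s$, with equality only if $\theta=0$ and all $\alpha_j$ agree. So the relaxed algorithm in \eqref{main} never uses more evaluations of $T$ than \eqref{alg}.
\item[(iv)] For $\theta=0$, the largest value of $\mu(\kappa-r)$ with $s$ evaluations is $(s+\kappa-1)^2/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\|x_n-u_n\|\le C\rho$, part (i) follows from Corollary \ref{classif} and the two propositions.

The upper bound in (ii) is Theorem \ref{thm2}. For the lower bound let $A$ and $B$ be multiplication on $\mathbb C$ by $\mathrm i(1-\lambda/2)t$ and $\mathrm i\lambda t/(2+\mathrm i\lambda t)$, with $t>0$. Then $A$ is maximal monotone and $B$ is $I$-cocoercive. The residual is multiplication by $h=\lambda(A+B)/(1+\lambda A)$, and $\operatorname{Re}(1/h)\to1-\lambda/4$ as $t\to0$. So Lemma \ref{lin} applies.

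In (iii), $r=\sum\alpha_j^2/\mu_S+\Theta\mu_S\ge\mu_S/s+\theta\mu_S/(s(1-\theta))=\mu/s$, and the case of equality is clear.

In (iv), $0\le K\le s$ gives $\Var K\le\mu(s-\mu)$, so $\mu(\kappa-r)\le\mu(s+\kappa-1-\mu)$. The maximum is attained by $S=(1-a)I+aT^s$ with $a=(s+\kappa-1)/(2s)$.
\end{proof}

For $s\ge2$ the value in (iv) exceeds $s\kappa^2/4$, which is the best value for $s$ relaxed steps. Thus averaging with a point several evaluations back improves the worst case, while composing relaxed steps and adding inertia does not.

\begin{corollary}
Let $R$ be monotone and $L$-Lipschitz. The methods in Proposition \ref{stab2}(iii) and (iv) satisfy
\[
\sup_n\|u_n-(I+\mu R)^{-n}x_0\|\le C\|Rx_0\| .
\]
For the extragradient method started within distance $1$ of a zero, the worst-case value of $\|Ru_n\|$ is $(1+o(1))/(\mu\sqrt{\E n})$.
\end{corollary}

\begin{proof}
Take $\kappa=0$ in Corollary \ref{classif} and Theorem \ref{thm2}. For the extragradient method, $\|Ru_n\|$ is nonincreasing by the proof of Proposition \ref{stab2}. For a zero $p$, monotonicity gives $\|u_{n+1}-p\|^2\le\|u_n-p\|^2+\mu^2(\|g_n^2-g_n^1\|^2-\|g_n^1\|^2)\le\|u_n-p\|^2$.
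\end{proof}

\section{Application to Convex Minimization Problem}

We now minimize $F=f_1+f_2$, where $f_1$ is convex and differentiable with $M$-cocoercive gradient and $f_2$ is proper, convex and lower semicontinuous. We assume that $F$ is bounded below, and take $A=\partial f_2$, $B=\nabla f_1$. Large inertia gives $r>\kappa$, so Theorem \ref{thm1}(i) is not available. A stronger conclusion holds nevertheless.

\begin{theorem}\label{thm3}
Let $S=T^{s-1}T_\alpha$ with $\alpha\in(0,1]$, where $\alpha=1$ if $s=1$. For every $\theta\in[0,1)$, algorithm \eqref{alg} satisfies
\[
\sup_{n\ge0}\big\|x_n-T^{\lfloor\mu n\rfloor}x_0\big\|_M\le C\|x_0-Tx_0\|_M,\qquad\mu=\frac{s-1+\alpha}{1-\theta},
\]
where $C$ depends only on $s$, $\alpha$ and $\theta$.
\end{theorem}

\begin{proof}
As before, let $M=I$. By Lemma \ref{FB} we may take $\kappa=3/2$ for all $\lambda$, and the iteration of $T$ is stable. By Theorem \ref{thm1}(ii) and Lemma \ref{BV}(ii), it suffices to show that $R$ is $3$-cyclically monotone and that the run of \eqref{alg} satisfies $\sum\omega_n^2\le C\rho^2$.

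The usual descent inequality \cite[Lemma 2.3]{BT} is
\begin{equation}\label{desc}
\lambda F(Tz)-\lambda F(Tz')\le\ip{Rz}{Tz-Tz'}+\tfrac12\|Rz\|^2 .
\end{equation}
It controls the residuals. To control their fluctuations we shall subtract a slowly moving average. This is a multiplier argument of the type of Zames and Falb \cite{ZF}, applied to a tilted forward-backward envelope \cite{PB}.

\textbf{Step 1: A tilted descent inequality.} Let $d=\lambda\nabla f_1$, so that $Rz-d(z)\in\lambda\partial f_2(Tz)$. Put
\[
D(z',z)=\lambda\big(f_1(z')-f_1(z)+f_2(Tz')-f_2(Tz)\big)-\ip{d(z)}{z'-z}-\ip{Rz-d(z)}{Tz'-Tz}.
\]
Convexity and smoothness give $D(z',z)\ge\frac12\|d(z')-d(z)\|^2$. Moreover,
\begin{align*}
D(z',z)+D(z,z')&=m(z,z')-\|Rz-Rz'\|^2+\ip{d(z)-d(z')}{Rz-Rz'}\\
&\le m(z,z')+\tfrac14\|d(z)-d(z')\|^2 ,
\end{align*}
so $D(z',z)\le\frac43m(z,z')$.

Let $\nu$ be a finitely supported probability measure on $H$. Write $\hat d(z)$ and $\hat g(z)$ for $d(z)$ and $Rz$ minus their $\nu$-means, and define
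\[
\Gamma_\nu(z)=\int D(z,w)\,\nu(\mathrm dw),\qquad \Xi_\nu(z)=\Gamma_\nu(z)-\ip{\hat d(z)}{\hat g(z)}+\tfrac12\|\hat g(z)\|^2 .
\]
By Jensen's inequality $\Gamma_\nu\ge\frac12\|\hat d\|^2$, and hence $\Xi_\nu\ge0$. The definition of $D$ gives
\[
\Gamma_\nu(z)-\Gamma_\nu(z')=\ip{\hat g(z)}{Tz-Tz'}+\ip{\hat d(z)}{\hat g(z)-\hat g(z')}-D(z',z).
\]
Since $\ip{d(z')-d(z)}{\hat g(z')}\le D(z',z)+\frac12\|\hat g(z')\|^2$, it follows that
\begin{equation}\label{tilt}
\Xi_\nu(z)-\Xi_\nu(z')\le\ip{\hat g(z)}{Tz-Tz'}+\tfrac12\|\hat g(z)\|^2 .
\end{equation}
Sum \eqref{tilt} around a cycle $z_1,z_2,z_3$, with $\nu$ uniform on these points. The result is
\[
\sum_i\ip{Rz_i}{z_i-z_{i+1}}\ge\tfrac13\sum_i\|Rz_i-Rz_{i+1}\|^2 .
\]
So $R$ is $3$-cyclically monotone.

\textbf{Step 2: A positive quadratic form.} Let $\alpha_1=\alpha$ and $\alpha_j=1$ for $j\ge2$. Then $z_n^1=y_n$, $z_n^{j+1}=z_n^j-\alpha_jg_n^j$ and $x_{n+1}=z_n^{s+1}$. Put $p_n^j=z_n^j-g_n^j$ and $p_n^0=x_n$, so that $p_n^s=x_{n+1}$. Define
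\[
\pi_{0j}=\alpha_j\quad(1\le j\le s),\qquad \pi_{j-1,j}=\alpha_1+\dots+\alpha_{j-1}\quad(2\le j\le s),
\]
and let all other $\pi_{kj}$ be zero. For any numbers $X_0,\dots,X_s$,
\begin{equation}\label{flow}
\sum_{k,j}\pi_{kj}(X_j-X_k)=\mu_S(X_s-X_0).
\end{equation}
For arbitrary vectors $\xi_n^j$, let $p[\xi]$ and $v[\xi]$ be produced by the same linear recursions with $\xi$ in place of $g$. Put
\[
\Lambda_n[\xi]=\sum_{k,j}\pi_{kj}\Big(\ip{\xi_n^j}{(p_n^k-p_n^j)[\xi]}-\tfrac12\|\xi_n^j\|^2\Big).
\]
For $k=0$ the bracket equals $\frac12(\|p_n^j-x_n\|^2-\|z_n^j-x_n\|^2)$. Using this, and omitting terms with $j>s$, we find
\begin{align*}
2\Lambda_n[\xi]={}&\|v_{n+1}[\xi]\|^2-\theta^2\|v_n[\xi]\|^2+\alpha^2(1-\alpha)\|\xi_n^1\|^2\\
&+\alpha\|\xi_n^2-(1-\alpha)\xi_n^1\|^2+\sum_{j\ge3}(\alpha+j-2)\|\xi_n^j\|^2 .
\end{align*}
Since $v_0=0$ and $\sum_j\alpha_j\xi_n^j=\theta v_n[\xi]-v_{n+1}[\xi]$, we conclude that
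\begin{equation}\label{pos}
\sum_{n=0}^N\Lambda_n[\xi]\ge c\sum_{n=0}^N|\xi_n|^2 .
\end{equation}
By \eqref{desc} and \eqref{flow}, $\Lambda_n[g]\le\lambda\mu_S(F(x_n)-F(x_{n+1}))$ for $n\ge1$. Hence $\sum|g_n|^2<\infty$.

\textbf{Step 3: The moving average.} Let $\tau_{0j}=\theta\mu+1+\sum_{i<j}\alpha_i$, and let $\tau_{j-1,j}=\alpha_{j-1}$ for $j\ge2$. Put $Z=\sum\pi_{kj}\tau_{kj}$ and $\gamma_j=Z^{-1}\sum_k\pi_{kj}\tau_{kj}$. For $\varepsilon\in(0,1)$ define, with Dirac masses $\delta_z$,
\[
\nu_1=\delta_{z_0^s},\qquad \nu_{n+1}=(1-\varepsilon)\nu_n+\varepsilon\sum_j\gamma_j\delta_{z_n^j}.
\]
Let $\bar g_n$ be the $\nu_n$-mean of $R$ for $n\ge1$, and let $\bar g_n=0$ for $n\le0$. Put $\xi_n^j=g_n^j-\bar g_n$ and $X=\sum_{n\ge0}|\xi_n|^2$. By Step 2, $X<\infty$. The constants below do not depend on $\varepsilon$. We have
\begin{equation}\label{mov}
\|\bar g_1\|\le|\xi_0|\le C\rho,\qquad \bar g_{n+1}-\bar g_n=\varepsilon\sum_j\gamma_j\xi_n^j\quad(n\ge1).
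\end{equation}
So $\sum\omega_n^2\le CX$. By Lemma \ref{BV}, the numbers $m_n=\max_jm(z_n^s,z_n^j)$ satisfy $\sum m_n\le CX$.

Consider the effect at $z=z_n^s$ of replacing $\nu_n$ by $\nu_{n+1}$. By Step 1, $\Gamma$ increases by at most $\varepsilon(\frac43m_n-\frac12\|\hat d\|^2)$. The vector $\hat d$ changes by at most $\varepsilon(\|\hat d\|+C\sqrt{m_n})$, and $\hat g=\xi_n^s$ changes by at most $\varepsilon|\xi_n|$. Young's inequality gives
\[
\Xi_{\nu_{n+1}}(z_n^s)\le\Xi_{\nu_n}(z_n^s)+C\varepsilon(m_n+|\xi_n|^2).
\]
For $n\ge1$ set $z_n^0=z_{n-1}^s$. Apply \eqref{tilt} with $\nu_n$ to the pairs $(z_n^j,z_n^k)$ and use \eqref{flow}. Since $\Xi_{\nu_1}(z_0^s)=0$ and $\Xi\ge0$, summation gives
\begin{equation}\label{sum}
\sum_{n=1}^N\sum_{k,j}\pi_{kj}\Big(\ip{\xi_n^j}{p_n^k-p_n^j}-\tfrac12\|\xi_n^j\|^2\Big)\le C\varepsilon X .
\end{equation}

\textbf{Step 4: Conclusion.} By linearity,
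\[
p_n^k-p_n^j=(p_n^k-p_n^j)[\xi]+\tau_{kj}\bar g_n+O\Big(\sum_{i\ge0}\theta^i\|\bar g_{n-i}-\bar g_{n-i-1}\|\Big).
\]
By \eqref{mov}, the error sequence has $\ell^2$-norm at most $C(\rho+\varepsilon\sqrt X)$. Our choice of $\gamma_j$ makes the middle term telescope:
\[
\sum_{k,j}\pi_{kj}\tau_{kj}\ip{\xi_n^j}{\bar g_n}=\frac Z\varepsilon\ip{\bar g_{n+1}-\bar g_n}{\bar g_n}\ge\frac Z{2\varepsilon}\big(\|\bar g_{n+1}\|^2-\|\bar g_n\|^2\big)-\frac{Z\varepsilon}2|\xi_n|^2 .
\]
Insert these relations in \eqref{sum}, use \eqref{pos} and $\Lambda_0[\xi]=O(\rho^2)$, and let $N\to\infty$. We obtain
\[
cX\le C\varepsilon X+C\rho\sqrt X+C\rho^2/\varepsilon .
\]
A small fixed $\varepsilon$ gives $X\le C\rho^2$. Hence $\sum\omega_n^2\le C\rho^2$.
\end{proof}

\section{Applications to Image Restoration Problem}

Given a blurring operator $\mathcal K$, an observed image $b$ and a weight $\varrho>0$, the model used in \cite{AK} is
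\[
\min_x\ \tfrac12\|\mathcal Kx-b\|^2+\varrho\|x\|_1 .
\]
Theorem \ref{thm3} applies with $M=\|\mathcal K\|^2I$. Let $x_n^{(1)},x_n^{(2)},x_n^{(3)}$ be generated by \eqref{alg} with $S=T$, $TT_{1/2}$, $T^2T_{1/2}$, the same $x_0$ and the same $\theta\in[0,1)$. Their speeds are in the ratio $2:3:5$. Therefore, for all $k$,
\[
\|x_{2k}^{(2)}-x_{3k}^{(1)}\|+\|x_{2k}^{(3)}-x_{5k}^{(1)}\|\le C\|x_0-Tx_0\|,
\]
where $C$ depends only on $\theta$, and not on the image, the blur or the resolution. Up to this error, the third algorithm uses six evaluations to travel as far as the first does with five.

Table \ref{tab1} lists all pairs of entries in the tables of \cite{AK} whose iteration counts are in the ratio $2:5$. The runs of \eqref{AK} there contain a small viscosity term, with $\beta_n\le1/(2n)$ and $f=0.99I$ or $0.9999I$. Our theorems do not include that term, so the table is an illustration and not a consequence of them.

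\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\hline
Image & $\theta$ & $n$ & Algorithm \eqref{AK} at $n$ & Lorenz--Pock at $5n/2$\\ \hline
Cameraman & $1/10$ & $10$ & $41.597$ & $41.672$\\
Cameraman & $1/10$ & $100$ & $52.157$ & $52.177$\\
Mountain & $1/2$ & $10$ & $34.236$ & $34.271$\\
Mountain & $1/2$ & $100$ & $35.351$ & $35.362$\\ \hline
\end{tabular}
\caption{Signal to noise ratios reported in \cite{AK}, after the time change}
\label{tab1}
\end{table}

For general inclusions the relaxation number matters as well. The parameters $\lambda=0.99$, $\alpha=1/2$, $\theta=1/10$ of the first experiment satisfy \eqref{cond} for all three algorithms. By Corollary \ref{cor}, from distance $1$ the worst-case number of evaluations needed to reach residual $\varepsilon$ is asymptotic to $s/(\E\mu(\kappa-r)\varepsilon^2)$. Table \ref{tab2} gives the constants; a larger value in the last column is better.

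\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\hline
Algorithm & $s$ & $\mu$ & $r$ & $\mu(\kappa-r)/s$\\ \hline
Relaxed forward-backward, $r=\kappa/2$ & $1$ & $0.753$ & $0.753$ & $0.566$\\
Forward-backward & $1$ & $1$ & $1$ & $0.505$\\
\eqref{alg} with $S=T$ & $1$ & $1.111$ & $1.136$ & $0.410$\\
\eqref{alg} with $S=TT_{1/2}$ & $2$ & $1.667$ & $1.037$ & $0.390$\\
\eqref{alg} with $S=T^2T_{1/2}$ & $3$ & $2.778$ & $1.240$ & $0.246$\\ \hline
\end{tabular}
\caption{Asymptotic worst-case efficiency for problem \eqref{P}}
\label{tab2}
\end{table}

\section{Conclusion}

Up to a change of clock and an error comparable to the first residual, a stable stationary scheme for monotone problems is determined by its relaxation number. For the inertial multi-step algorithms considered here, this number and the speed also give the exact asymptotic worst case. By \eqref{mann}, inertia acts as over-relaxation, and averaging over different numbers of evaluations acts as under-relaxation. In convex minimization, the algorithms of \cite{LP,D} with constant parameters, and that of \cite{AK} without viscosity, all follow the proximal gradient path. There, inertia gains exactly the factor $1/(1-\theta)$, while the extra normal $S$-step costs one evaluation and is worth $\alpha$ of one. Viscosity terms and inertia tending to $1$ are not covered by our results.

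\end{document}
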